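# On the Size of Minimal Solutions of Integer Programs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fix $m$, and consider $m$ linear equations whose coefficients and right-hand sides are integers of absolute value at most $a$. It is shown that *every* minimal nonnegative integer solution has components at most $D_ma^m+O(a^{m-1/9})$, where $D_m$ is the largest determinant of an $m\times m$ matrix with entries $\pm1$. The bound does not depend on the number of variables, and its leading constant is best possible for every $m$. The same proof applies to a feasible integer program with $m$ independent equations, coefficients bounded by $a$, and any integer right-hand side. Each optimal vertex of its relaxation is within $\Delta+O(a^{m-1/9})$, in every component, of an optimal integer solution, where $\Delta$ is the largest absolute $m\times m$ minor of the coefficient matrix.

KEY WORDS AND PHRASES: integer linear programming, minimal solutions, Hilbert bases, proximity, subset sums

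## 1. Introduction

Consider the *knapsack equation*

$$a_1x_1+a_2x_2+\cdots+a_nx_n=b,$$

whose data are integers of either sign and of absolute value at most $a$. A solution $x\in\mathbb N^n$ is *minimal* if no other solution in $\mathbb N^n$ lies below it componentwise. By a theorem of Lambert [17], all components of all minimal solutions are at most $a$. In this note we find the asymptotically sharp form of this statement for

$$Ax=b,\qquad x\ge0,\quad\text{integer},\tag{1}$$

where $A$ has any fixed number $m$ of rows.

Let $A$ have rank $m$. Write $\Delta$ and $Y$ for the largest absolute $m\times m$ minors of $A$ and of $(A\ b)$. If all entries are bounded by $a$, then $Y\le D_ma^m\le m^{m/2}a^m$. Papadimitriou [19] showed that a solvable system (1) has a solution bounded by $n(ma)^{2m+1}$; his argument applies to every minimal solution. We prove the following, with implied constants depending only on $m$.

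(a) If the entries of $A$ and $b$ are bounded by $a$, every minimal solution satisfies $\|x\|_\infty\le Y+O(a^{m-1/9})$.

(b) There are such systems, solvable, in which every solution satisfies $\|x\|_\infty\ge D_ma^m-O(a^{m-1})$.

(c) Suppose only that the entries of $A$ are bounded by $a$, and that (1) is solvable. For a linear objective, each optimal vertex of the relaxation is within $\Delta+O(a^{m-1/9})$ of an optimal integer solution in the maximum norm. Integer upper bounds on the variables are allowed.

Earlier general bounds on all minimal solutions lose a factor depending on $n$ or $m$. The method of von zur Gathen and Sieveking [10] gives $O(nY)$. The Steinitz lemma gives $(2ma+1)^m$, even for the sum of the components [9, 20]; see [15] for bounds of the form $(K\sqrt m\,a)^m$. The sharp bound $Y$ was recently proved for $m=2$ by Kuhlmann and Xu [16]. For a single well-chosen solution, the bound $Y$ is a conjecture of Borosh and Treybig [3], for which the preprint [22] offers a proof. Statement (a) does not sharpen that bound. It extends it, up to the error term, to all minimal solutions.

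For (c), the bound $(n-m)\Delta$ of Cook et al. [8] has been improved in several ways [1, 5, 9, 18]. The sharp bound $\Delta-1$ is known for $m\le2$, and its validity for larger $m$ is open [16].

Both (a) and (c) come from one geometric fact. Any $m+1$ columns of $A$ give a solution of $Aq=0$ whose components on those columns are their $m\times m$ minors, with alternating signs. We call these vectors and their negatives the *Cramer vectors*, and write $Q(A)$ for their convex hull together with $0$. Henk, Kuhlmann, and Weismantel [14] conjectured, in the formulation of [16], that $Q(A)$ contains every minimal nonzero solution of $Ax=0$ in $\mathbb N^n$. For $m=1$ this is a theorem of Sissokho [21]. We prove an approximate version for every $m$. Its quality depends on the *width*

$$\omega=\min\{\|\varphi^{\mathrm T}A\|_\infty:\ \varphi\in\mathbb Z^m,\ \varphi\ne0\}.$$

For fixed $m$, the error is $o(\Delta)$ once $\omega$ outgrows a fixed power of $\log\Delta$.

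We need some notation. Given positive integers $a_1,\dots,a_m$, put

$$B=\prod_i[-a_i,a_i],\qquad P=\prod_ia_i,\qquad \|\varphi\|=\sum_ia_i|\varphi_i|=\max_{x\in B}\varphi\cdot x .$$

We write $s\lesssim t$ if $s\le C(\log_2 2P)^{\kappa}\,t$, where $C$ depends only on $m$ and $\kappa$ is absolute. The submatrix of $U$ on a set $R$ of columns is $U_R$. A family of vectors is *simple* if no nonempty proper subfamily has sum $0$. A simple family stays simple when members are removed or coordinates are appended.

Our first lemma is a form of the counting argument of [9, 20]. It uses the Steinitz lemma [12]: vectors in a symmetric convex body $\Omega\subset\mathbb R^d$ that sum to $0$ can be ordered so that all partial sums lie in $d\Omega$.

**LEMMA 1.** *Let $\Omega\subset\mathbb R^d$ be a convex body, symmetric about $0$, containing $d$ independent integer vectors. Let $u_1,\dots,u_N\in\Omega\cap\mathbb Z^d$ be a simple family. If $v\in[0,1]^N$ and $\sum v_ju_j\in T\Omega$ with $T\ge1$, then $\|v\|_1\le C_d\,T\operatorname{vol}\Omega$, where $C_d$ depends only on $d$.*

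PROOF. Dividing $v$ by $T$, we may take $T=1$. Keeping $\sum v_ju_j$ and $\sum v_j$ fixed, move $v$ to a vertex of the resulting polytope. It then has at most $d+1$ fractional components. So for $J=\{j:v_j=1\}$, the sum $s=\sum_Ju_j$ lies in $(d+2)\Omega$.

If $J\neq\emptyset$, apply the Steinitz lemma to the vectors $u_j-s/|J|\in2\Omega$. This orders $J$ so that the partial sums of the $u_j$ lie in $(3d+2)\Omega$. The $|J|$ nonempty partial sums are distinct, by simplicity. Since $\mathbb Z^d$ has a fundamental domain inside $d\Omega$, we get $|J|\le\operatorname{vol}((4d+2)\Omega)$ and $1\le\operatorname{vol}(d\Omega)$. Finally, $\|v\|_1\le|J|+d+1$. □

The volumes we need are easy to estimate. If $\|\varphi\|=1$, some index $i$ has $a_i|\varphi_i|\ge1/m$. Suppose also that $\|\varphi'\|=1$ and $\varphi'_i=0$. Integrating first in $x_i$ gives

$$\begin{aligned}\operatorname{vol}\{x\in B:|\varphi\cdot x|\le\rho\}&\le2^mm\rho P,\\ \operatorname{vol}\{x\in B:|\varphi\cdot x|\le\rho,\ |\varphi'\cdot x|\le\rho\}&\le2^mm^2\rho^2P.\end{aligned}\tag{2}$$

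The second lemma says that, after a few columns are set aside, all obstacles to rounding a fractional solution lie in a space of small dimension. The principle that subset sums fill out a zonotope in a suitable lattice appears in [6, 7], and the Fourier estimate is in the manner of Halász [13]. We need a version that allows repeated columns and assumes no density.

**LEMMA 2.** *Let $U$ be an integer matrix with $N\lesssim P$ columns, all in $B$. There is a $\lambda\lesssim1$ with the following property. Let $0<\varepsilon\le1/4$, let $\ell\ge\lambda/\varepsilon$, and let $I$ be a set of columns. Then there are a set $R\subseteq I$ with $|I\setminus R|\lesssim\ell$ and a rational subspace $W\subseteq\mathbb R^R$, containing the rows of $U_R$, such that $\dim W\lesssim1$ and:*

(*a*) *Every $w\in W$ satisfies $\|w\|_\infty^2\le\|w\|_2^2/\ell$, and hence $\|w\|_\infty\le\|w\|_1/\ell$.*

(*b*) *Suppose $|R|\ge\ell$, $p\in[\varepsilon,1-\varepsilon]^R$, and $z\cdot p\in\mathbb Z$ for all $z\in W\cap\mathbb Z^R$. Then $X-p\in W^\perp$ for some nonzero $X\in\{0,1\}^R$.*

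PROOF. With $C_0\ge8$ a sufficiently large absolute constant, put

$$d_0=m+1+\lceil\log_2(m!P)\rceil,\qquad L_0=\ln\bigl(16\,m!P\,(d_0N)^{d_0}\bigr),$$

$$L=2L_0/\varepsilon,\qquad \lambda=C_0(L_0^3+d_0^2L_0).$$

For a rational subspace $W\subseteq\mathbb R^R$ of dimension $d$, let the rows of $Z$ be a basis of the lattice $W\cap\mathbb Z^R$. Let $\delta(W)$ be the largest absolute $d\times d$ minor of $Z$, and let $G(W)=\det ZZ^{\mathrm T}$. Both are $1$ if $d=0$. They are positive integers, and $G\le N^d\delta^2$ by the Cauchy–Binet formula.

Start with $R=I$ and with $W$ the row space of $U_I$, so that $\delta\le m!P$. To *delete* coordinates is to remove them from $R$ and restrict $W$ to the rest. We alternate two steps.

*Step 1.* While (a) fails, delete a coordinate $j$ for which

$$\tau_j=\max_{0\ne w\in W}w_j^2/\|w\|_2^2>1/\ell .$$

If the unit vector $e_j$ lies in $W$, the dimension drops, and $\delta$ and $G$ are unchanged. Otherwise the restricted rows of $Z$ generate a sublattice of finite index in the new lattice. Then $\delta$ does not increase. Also $G$ is multiplied by at most $1-\tau_j$, because $\tau_j=Z_j^{\mathrm T}(ZZ^{\mathrm T})^{-1}Z_j$ for the $j$th column $Z_j$. So, provided $d\le d_0$, this step makes at most $d_0+\ell\ln(N^{d_0}(m!P)^2)\lesssim\ell$ deletions.

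*Step 2.* Look for $w\in W$ and an integer vector $z\notin W$ with

$$\|w-z\|_\infty\le\tfrac12,\qquad\|w-z\|_2^2\le L.$$

If there are none, stop. Otherwise delete the coordinates with $|w_j-z_j|>1/(2d_0)$, and denote restriction by a bar. At most $4d_0^2L\le\ell/2$ coordinates are deleted. By (a),

$$\|w'\|_2^2\le2\|\bar w'\|_2^2\qquad(w'\in W).\tag{3}$$

In particular, restriction is injective on $W$, and $\delta(\bar W)\le\delta(W)$.

If $\bar z\notin\bar W$, continue with the space $\bar W+\mathbb R\bar z$. When computing minors we may replace the new row $\bar z$ by $\bar z-\bar w$. Hence the new value of $\delta$ is at most $(d+1)\delta(W)/(2d_0)$, which is at most $\delta(W)/2$ provided $d<d_0$.

If $\bar z=\bar w'$ with $w'\in W$, continue with $\bar W$. By (3) and (a), $\|w-w'\|_\infty^2\le2L/\ell<1/4$. Were $w'$ integral, it would equal $z$, which is not in $W$. So the restrictions of the integer vectors of $W$ form a proper sublattice of the integer vectors of $\bar W$. Again $\delta$ is at least halved.

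Each execution of Step 2 halves $\delta$ and raises $d$ by at most one. By induction there are at most $\log_2(m!P)$ executions, and $d<d_0$ throughout. The process therefore stops after $\lesssim\ell$ deletions, with (a) in force.

We turn to (b), which is trivial if $d=0$. Let the $X_j$ be independent 0–1 variables with means $p_j$. Since $Zp$ is integral,

$$\Pr[ZX=Zp]=\int_{\mathbb R^d/\mathbb Z^d}F(\theta)\,d\theta,\qquad F(\theta)=\mathbb E\,e^{2\pi i\,w\cdot(X-p)},\quad w=Z^{\mathrm T}\theta .$$

Write $w=z+y$ with $z$ integral and $\|y\|_\infty\le1/2$, and put $S=\sum_jp_j(1-p_j)y_j^2$. We have

$$|1-p_j+p_je^{2\pi iy_j}|^2=1-4p_j(1-p_j)\sin^2\pi y_j\le e^{-16p_j(1-p_j)y_j^2}.$$

Thus $|F|\le e^{-8L_0}$ wherever $S>L_0$.

Where $S\le L_0$ we have $\|y\|_2^2\le L$. Since the process has stopped, $z\in W$. It follows that $z\cdot(X-p)$ is an integer and that $y\in W$, so $\|y\|_\infty\le\sqrt{L/\ell}$. Taylor expansion, with $\mathbb E|X_j-p_j|^3\le p_j(1-p_j)$, gives

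$$F=\prod_j\mathbb E\,e^{2\pi iy_j(X_j-p_j)}=\exp\bigl(-2\pi^2S+O(S\|y\|_\infty)\bigr),$$

with an absolute implied constant. Here $S\|y\|_\infty\le\sqrt{2/C_0}$, so $\operatorname{Re}F\ge\frac12e^{-2\pi^2S}>0$.

Now consider the set of $\theta\in\mathbb R^d$ with $\|Z^{\mathrm T}\theta\|_\infty<1/(2N)$. Its points are distinct modulo $\mathbb Z^d$. On it $S\le1/16$, and so $\operatorname{Re}F\ge1/8$. Let $Z_J$ be a square submatrix with $|\det Z_J|=\delta(W)$. Cramer's rule gives $\|Z^{\mathrm T}\theta\|_\infty\le d\|Z_J^{\mathrm T}\theta\|_\infty$, so the set has volume at least $(dN)^{-d}/\delta(W)\ge16e^{-L_0}$. Altogether,

$$\Pr[ZX=Zp]\ge2e^{-L_0}-e^{-8L_0}>e^{-L_0}\ge e^{-\varepsilon\ell}\ge\Pr[X=0].$$

This proves (b). □

The next lemma is a flatness theorem. We use the following transference bound. For a lattice in a $k$-dimensional normed space, the length of a shortest nonzero vector, times the covering radius of the dual lattice in the dual norm, is at most $k^2$. This follows from the Euclidean bound $k/2$ of Banaszczyk [2] and John's ellipsoid theorem.

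**LEMMA 3.** *In the setting of Lemma 2, let $|R|\ge\ell$, and let $V\subseteq W$ be a rational subspace. Let $p\in[2\varepsilon,1-2\varepsilon]^R$ satisfy $z\cdot p\in\mathbb Z$ for all $z\in V\cap\mathbb Z^R$. Then at least one of the following holds:*

(*i*) *$X-p\in V^\perp$ for some nonzero $X\in\{0,1\}^R$.*

(*ii*) *Some integer vector $z\in W\setminus V$ has $\ell_1$-distance $\lesssim1/\varepsilon$ from $V$.*

PROOF. By Lemma 2(b) we may assume $k=\dim(W/V)\ge1$. Give $W/V$ the quotient $\ell_1$-norm. Its dual is $V^\perp/W^\perp$ with the quotient $\ell_\infty$-norm. The image of $W\cap\mathbb Z^R$ is a lattice in $W/V$. If it has a nonzero vector of length at most $k^2/\varepsilon$, then (ii) holds.

Otherwise the dual lattice has covering radius less than $\varepsilon$. Since $V\cap\mathbb Z^R$ is a direct summand of $\mathbb Z^R$, there is an integer vector $x_0$ with $x_0-p\in V^\perp$. Hence there is a $\xi\in V^\perp$ with $\|\xi\|_\infty\le\varepsilon$ such that $z\cdot(x_0-p-\xi)\in\mathbb Z$ for all $z\in W\cap\mathbb Z^R$. Lemma 2(b), applied to $p+\xi$, gives (i). □

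We say that $x$ lies *between $0$ and $g$* if each $x_j$ lies between $0$ and $g_j$. An integer vector $g$ is *irreducible* for $A$ if no integer solution of $Au=0$, other than $0$ and possibly $g$, lies between $0$ and $g$. We do not require $Ag=0$. The main result follows.

**THEOREM.** *There are an absolute constant $\kappa$ and constants $C_m$ with the following property. Let $A$ be an $m\times n$ integer matrix of rank $m$, and let $g$ be irreducible for $A$. Then for every real solution $x$ of $Ax=0$ between $0$ and $g$ there is a $q\in Q(A)$ with*

$$\|x-q\|_1\le C_m(\log_22\Delta)^\kappa\,\omega^{-1/8}\,\Delta .$$

*If the entries of $A$ are bounded by $a$, the right side is $O(a^{m-1/9})$, and so $\|x\|_\infty\le\Delta+O(a^{m-1/9})$.*

PROOF. We first derive the last sentence from the main inequality. Let $\varphi$ attain the width, with $\varphi_i\ne0$. Replacing row $i$ of $A$ by $\varphi^{\mathrm T}A$ multiplies every $m\times m$ minor by $\varphi_i$. Hence $\Delta\le m!\,\omega a^{m-1}$. As $\omega\le a$, we get $\omega^{-1/8}\Delta\le m!\,a^{m-1/8}$. Moreover $\|q\|_\infty\le\Delta$ on $Q(A)$.

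For the main inequality we make three reductions.

First, we change the rows. If $|\det A_J|=\Delta$, then $\|\varphi^{\mathrm T}A\|_\infty\le\|\varphi^{\mathrm T}A_J\|_1$. So the unit ball of the norm $\varphi\mapsto\|\varphi^{\mathrm T}A\|_\infty$ has volume at least $2^m/(m!\Delta)$. By Minkowski's second theorem, the product of its successive minima is at most $m!\Delta$. Also, $\mathbb Z^m$ has a basis whose $i$th vector has norm at most $i$ times the $i$th minimum (see [4]). Unimodular row operations preserve $\Delta$, $\omega$, and $Q(A)$. We may therefore assume that the maximum norms $a_i$ of the rows satisfy

$$a_i\ge\omega,\qquad P=\prod_i a_i\le(m!)^2\Delta .$$

Second, we split the variables. Let $U$ consist of $|g_j|$ copies of column $j$ of $A$, multiplied by the sign of $g_j$, for each $j$. Its columns $u_1,\dots,u_N$ form a simple family in $B$. Consider the map that adds up the coordinates belonging to each original column and restores the sign. It does not increase $\ell_1$-distances. It sends a Cramer vector of $U$ to $0$ if two copies of one column are involved, and otherwise to a Cramer vector of $A$. Finally, $x$ is the image of a point of the polytope $\{v\in[0,1]^N:Uv=0\}$. So, with $\varepsilon=\omega^{-1/8}$, it suffices to prove for each $v$ in this polytope that

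$$\operatorname{dist}_1(v,Q(U))\lesssim\varepsilon P.\tag{4}$$

Third, by convexity we may take $v$ to be a nonzero vertex, and we discard the columns with $v_j=0$. At most $m$ components of $v$ now differ from $1$. Lemma 1 with $\Omega=B$ gives $N\lesssim P$.

Since $0\in Q(U)$, *we are done whenever $N\lesssim\varepsilon P$*. In particular we are done if $1\lesssim\varepsilon$. We may thus assume that each of the finitely many quantities below that are $\lesssim\varepsilon$ is less than $1/16$. This includes $\varepsilon$ and $\lambda\varepsilon$.

Let $I$ be obtained by removing the fractional coordinates of $v$, or any one coordinate if there are none. We shall apply Lemma 2 to $I$ with $\ell=\varepsilon^{-3}$ or $\ell=\varepsilon^{-6}$. Let $V$ be the row space of $U_R$, let $E=\{1,\dots,N\}\setminus R$, and put

$$f=\sum_{j\in E}v_ju_j=-U_R\mathbf 1\in|E|\,B .$$

Note that $1\le|E|\lesssim\ell\le\varepsilon\omega\le\varepsilon P$. So we may assume $|R|\ge\ell$. We shall also use the following form of linear programming duality:

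$$s\in U_R[-\eta,\eta]^R\quad\text{if}\quad\psi\cdot s\le\eta\|\psi^{\mathrm T}U_R\|_1\ \text{ for all }\psi\in\mathbb R^m.\tag{5}$$

***Case 1.*** *$\|\varphi^{\mathrm T}U\|_1\ge\varepsilon^{-4}\|\varphi\|$ for all $\varphi\in\mathbb R^m$.*

Take $\ell=\varepsilon^{-3}$, and put $\eta=2\varepsilon^4|E|\lesssim\varepsilon$. Then $\|\varphi^{\mathrm T}U_R\|_1\ge\frac12\varepsilon^{-4}\|\varphi\|$ for all $\varphi$, so $U_R$ has rank $m$. By (5), $f=U_R\xi$ with $\|\xi\|_\infty\le\eta$. The vector

$$v'=(\mathbf 1+\xi)/(1+\eta)\in[1-2\eta,1]^R$$

satisfies $U_Rv'=0$. Extended by zeros, it is within $2\eta N+|E|\lesssim\varepsilon P$ of $v$. It is therefore enough to prove (4) for $v'$.

Apply Lemma 3 to $V$ and $p=v'/2$. Alternative (i) contradicts simplicity, since $E\ne\emptyset$. So we obtain a vector $z$ as in (ii). Put $V'=V+\mathbb Rz$. We may take $z$ to generate the infinite cyclic group $(V'\cap\mathbb Z^R)/(V\cap\mathbb Z^R)$, since this does not increase its distance from $V$. Choose its sign so that $\sigma=z\cdot v'\ge0$, and write

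$$z=U_R^{\mathrm T}\theta+y,\qquad\|y\|_1\le K\lesssim1/\varepsilon .$$

As $y\in W$, Lemma 2(a) gives $\|y\|_\infty\le K/\ell$.

*Case 1a.* $\sigma\le1/(1-2\varepsilon)$. Let $w$ maximize $\|w\|_1$ subject to

$$0\le w\le v',\qquad U_Rw=0,\qquad z\cdot w=0 .$$

The vectors $(u_j,z_j)$, $j\in R$, span $\mathbb R^{m+1}$ and lie in the body $\{(u,s):u\in B,\ |s-\theta\cdot u|\le K/\ell\}$. Lemma 1 gives $\|w\|_1\lesssim KP/\ell\lesssim\varepsilon P$.

Since $U_R$ has rank $m$, each extreme ray of its nonnegative kernel is generated by a Cramer vector. So $v'-w=\sum\alpha_kq_k$, with $\alpha_k>0$ and nonzero Cramer vectors $q_k\ge0$. By the maximality of $w$, none of the integers $z\cdot q_k$ is zero, and no two have opposite signs. As $\sum\alpha_k\,z\cdot q_k=\sigma\ge0$, each is at least $1$, and thus $\sum\alpha_k\le\sigma$. Hence $(1-2\varepsilon)(v'-w)\in Q(U)$, which gives (4).

*Case 1b.* $\sigma>1/(1-2\varepsilon)$. Put $t=1/\sigma$ if $\sigma\le2$, and $t=\lfloor\sigma/2\rfloor/\sigma$ otherwise. Then $t\in[1/4,1-2\varepsilon]$ and $t\sigma\in\mathbb Z$. So Lemma 3 applies to $V'$ and $p=tv'$. Again (i) is impossible, and we get an integer vector $z'\in W\setminus V'$ at distance $\lesssim1/\varepsilon$ from $V'$. After subtracting an integer multiple of $z$ and enlarging $K\lesssim 1/\varepsilon$, we may write $z'=U_R^{\mathrm T}\theta'+y'$ with $\|y'\|_1\le K$.

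The vectors $(u_j,z_j,z'_j)$ span $\mathbb R^{m+2}$ and lie in

$$\Omega=\{(u,s,s'):u\in B,\ |s-\theta\cdot u|\le K/\ell,\ |s'-\theta'\cdot u|\le K/\ell\}.$$

Their sum with weights $v'$ is $(0,y\cdot v',y'\cdot v')\in\ell\Omega$. Lemma 1 gives $\|v'\|_1\lesssim K^2P/\ell\lesssim\varepsilon P$, and (4) follows.

***Case 2.*** *$\|\varphi^{\mathrm T}U\|_1<\varepsilon^{-4}\|\varphi\|$ for some $\varphi$.*

Take $\ell=\varepsilon^{-6}$. Let $\varphi$ now minimize $\mu=\|\varphi^{\mathrm T}U_R\|_1$ subject to $\|\varphi\|=1$. Then $\mu<\varepsilon^{-4}$, and by Lemma 2(a),

$$|\varphi\cdot u_j|\le\mu/\ell\qquad(j\in R).\tag{6}$$

Fix $i$ with $a_i|\varphi_i|\ge1/m$. We begin by disposing of two degenerate situations. In both, the body $\Omega$ contains the unit vectors, because all $a_k\ge\omega$.

Suppose that $\mu=0$. Apply Lemma 1 to the columns in $R$ with weights $\mathbf 1$, with $\Omega=\{u\in B:|\varphi\cdot u|\le1/\omega\}$ and $T=|E|$. By (2), $|R|\lesssim|E|P/\omega\lesssim\varepsilon P$, and we are done. So we may assume that $U_R$ has rank $m$.

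Suppose next that some $\varphi'$ has $\varphi'_i=0$, $\|\varphi'\|=1$, and $\|\varphi'^{\mathrm T}U_R\|_1<\varepsilon\omega$. Then $m\ge2$, so $P\ge\omega^2$. Since also $\mu\le\varepsilon\omega$, all but at most $2\varepsilon\omega^2$ columns of $U_R$ lie in

$$\Omega=\{u\in B:|\varphi\cdot u|\le1/\omega,\ |\varphi'\cdot u|\le1/\omega\}.$$

The sum of those that do lies in $T\Omega$, where $T=|E|+2\varepsilon\omega^2\lesssim\varepsilon\omega^2$. Lemma 1 and (2) give $N\lesssim T+TP/\omega^2\lesssim\varepsilon P$, and again we are done. So we may assume

$$\|\varphi'^{\mathrm T}U_R\|_1\ge\varepsilon\omega\|\varphi'\|\quad\text{whenever }\varphi'_i=0.\tag{7}$$

Put $\eta_0=2(m+1)|E|/(\varepsilon\omega)\lesssim\varepsilon$. We claim that

$$s\in2|E|B\ \text{ and }\ \varphi\cdot s=0\quad\text{imply}\quad s\in U_R[-\eta_0,\eta_0]^R.\tag{8}$$

Indeed, write any $\psi$ as $\alpha\varphi+\varphi'$ with $\varphi'_i=0$. Then $|\alpha|\le m\|\psi\|$. The minimality of $\mu$ gives $|\alpha|\mu\le m\|\psi^{\mathrm T}U_R\|_1$, and therefore $\|\varphi'^{\mathrm T}U_R\|_1\le(m+1)\|\psi^{\mathrm T}U_R\|_1$. By (7),

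$$\psi\cdot s=\varphi'\cdot s\le2|E|\,\|\varphi'\|\le\eta_0\|\psi^{\mathrm T}U_R\|_1 .$$

Now (8) follows from (5).

Put $\eta=\eta_0+2\varepsilon$. Let $H$ be the lattice generated by the columns of $U_R$, and let $h$ be its index in $\mathbb Z^m$. Choose $e\in E$ with $|\varphi\cdot u_e|$ largest. Define $\gamma$ by $\varphi\cdot f=\gamma\,\varphi\cdot u_e$, taking $\gamma=0$ if $\varphi\cdot f=0$. Then $|\gamma|\le|E|$.

*Case 2a.* $|\gamma|\le h/(1-\eta)$. By (8), $f-\gamma u_e=U_R\xi$ with $\|\xi\|_\infty\le\eta_0$. So $\mathbf 1+\xi$ lies in the polyhedron $\{p\ge0:U_Rp=-\gamma u_e\}$. Write $\mathbf 1+\xi=p+w$, where $p$ is a convex combination of vertices, $w\ge0$, and $U_Rw=0$. The components of $w$ are at most $2$. Lemma 1 for $w/2$, with (6) and (2), gives $\|w\|_1\lesssim\mu P/\ell\le\varepsilon P$.

Take a vertex with basis $J$, and extend it by $\gamma$ in coordinate $e$ and by zeros on the rest of $E$. The result is $|\gamma|/|\det U_J|$ times a Cramer vector, and $|\det U_J|\ge h$. Hence the corresponding extension $\hat p$ of $p$ satisfies $(1-\eta)\hat p\in Q(U)$. Also

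$$\|v-(1-\eta)\hat p\|_1\le\eta N+\|v-\hat p\|_1\le\eta N+\eta_0N+\|w\|_1+2|E|\lesssim\varepsilon P .$$

This is (4).

*Case 2b.* $|\gamma|>h/(1-\eta)$. For $j\in E$ put $t_j=(\varphi\cdot u_j)/(\varphi\cdot f)$. Then $|t_j|<(1-\eta)/h$. Since $\sum_Ev_jt_j=1$, the positive $t_j$ add up to at least $1$.

We use the pigeonhole argument of Gomory [11]: any $h$ integer vectors have a nonempty subfamily with sum in $H$. From the indices with $t_j>0$, remove blocks of at most $h$ indices, each with column sum in $H$, until fewer than $h$ indices remain. The $t_j$ add up to less than $1-\eta$ on each block, and also on the remainder. The blocks together thus carry more than $\eta$. It follows that some union $S$ of blocks has

$$t=\sum_{j\in S}t_j\in[\eta,1-\eta].$$

To see this, take a single block if one carries at least $\eta$. Otherwise add blocks until the total first reaches $\eta$; it is then below $2\eta$.

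Let $f_S=\sum_Su_j\in H$. By (8), $tf-f_S=U_R\xi$ with $\|\xi\|_\infty\le\eta_0$. The vector $p=t\mathbf 1+\xi$ lies in $[2\varepsilon,1-2\varepsilon]^R$, and $U_Rp=-f_S\in H$. So $p$ differs from an integer vector by an element of $V^\perp$, and Lemma 3 applies.

Under (i) we would have $U_RX+f_S=0$. Here $X\ne\mathbf 1$, since otherwise $f_S=f$ and $t=1$. This contradicts simplicity. So (ii) holds, with $z=U_R^{\mathrm T}\theta+y$ and $\|y\|_1\le K\lesssim1/\varepsilon$. The vectors $(u_j,z_j)$, $j\in R$, span $\mathbb R^{m+1}$. By (6) and Lemma 2(a) they lie in

$$\Omega=\{(u,s):u\in B,\ |\varphi\cdot u|\le\mu/\ell,\ |s-\theta\cdot u|\le K/\ell\},$$

and their sum lies in $\max(|E|,\ell)\,\Omega$. Lemma 1 and (2) give

$$|R|\lesssim\mu KP/\ell\lesssim\varepsilon^{-4}\varepsilon^{-1}\varepsilon^{6}P=\varepsilon P .$$

Thus $N\lesssim\varepsilon P$, and the proof is complete. □

**COROLLARY 1.** *Fix $m$. Let $A$ have rank $m$, and let the entries of $A$ and $b$ be bounded by $a$. Then every minimal solution of (1) satisfies*

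$$\|x\|_\infty\le Y+O(a^{m-1/9})\le D_ma^m+O(a^{m-1/9}).$$

*For all large $a$ there is a solvable system of this kind in which every solution has a component of size at least $D_ma^m-O(a^{m-1})$.*

PROOF. Let $x$ be minimal, and consider an integer kernel vector of $(A\ \ {-b})$ between $0$ and $(x,1)$. If it has the form $(u,0)$, then $x-u$ solves (1), so $u=0$. If it has the form $(u,1)$, then $u$ solves (1), so $u=x$. Hence $(x,1)$ is irreducible, and the theorem applies. The inequality $Y\le D_ma^m$ holds because a determinant is affine in each entry.

For the lower bound, let $M$ be an $m\times m$ matrix of signs with $|\det M|=D_m$. Put $M_0=(-M\mathbf 1\ \ mM)$, with columns numbered $0,\dots,m$. Its entries are bounded by $m$, and it has a strictly positive Cramer vector whose component $0$ is $D_mm^m$.

Write $M_0=S(D\ \ 0)T$, with $S$ and $T$ unimodular and $D$ diagonal. For an integer $t$, let

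$$A=tM_0+S(0\ \ I)T.$$

The last $m$ columns of $t(D\ \ 0)+(0\ \ I)$ have determinant $1$, so the maximal minors of $A$ are coprime. We can choose $t=a/m-O(1)$ so that the entries of $A$ are bounded by $a$. For large $a$, the integer kernel of $A$ is then generated by a positive Cramer vector $q$ with $q_0=D_ma^m-O(a^{m-1})$. Take $b=-Ae_0$. The solutions of (1) are the vectors $kq-e_0$ with $k\ge1$, and each has component $0$ at least $q_0-1$. □

Every solution lies above a minimal one. Hence the bound of Corollary 1 is met by some optimal solution for any objective that is nondecreasing in each variable, linear or not. This remains so under any additional constraints that are preserved when variables decrease.

We turn to linear objectives of arbitrary sign, and to right-hand sides of arbitrary size:

$$\begin{aligned}&\text{minimize}\quad c\cdot x\\&\text{subject to}\quad Ax=b,\quad0\le x\le\beta,\quad x\text{ integer}.\end{aligned}\tag{9}$$

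Here $b$ and $c$ are integer vectors, and each $\beta_j$ is an integer or $\infty$.

**COROLLARY 2.** *Fix $m$, and let $A$ have rank $m$. Suppose that (9) is feasible, and let $x^*$ be an optimal vertex of its linear relaxation. Then (9) has an optimal solution $z$ with*

$$\|z-x^*\|_\infty\le\bigl(1+C_m(\log_22\Delta)^\kappa\omega^{-1/8}\bigr)\Delta .$$

*If the entries of $A$ are bounded by $a$, then $\|z-x^*\|_\infty\le\Delta+O(a^{m-1/9})$.*

PROOF. We use the exchange argument of [8], in the form found in [16]. The costs of the feasible points of (9) are integers bounded below, so an optimum exists. Let $J$ be the set of coordinates in which $x^*$ is at one of its bounds. Among the optimal solutions choose $z$ to minimize $\sum_J|z_j-x^*_j|$. Let $g$ be $z-x^*$ with each component rounded away from zero.

Suppose that a nonzero integer solution $u$ of $Au=0$ lies between $0$ and $g$. Since the bounds are integers, $z-u$ is feasible. For small $\tau>0$ the point $x^*+\tau u$ is feasible for the relaxation, so $c\cdot u\ge0$, and $z-u$ is optimal. As $x^*$ is a vertex, $u$ does not vanish on $J$. On $J$ we have $g=z-x^*$, so $z-u$ contradicts the choice of $z$.

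Hence $g$ is irreducible, and the theorem applies to $z-x^*$. □

The coefficient of $\Delta$ cannot be lowered. In the example of Corollary 1, for large $a$, we have $q_0=\Delta$. The only vertex of the relaxation has $x_0^*=0$, while every integer solution has $z_0\ge\Delta-1$.

Two limitations remain. We have not estimated $C_m$, so the results concern fixed $m$. Also, when the width is small the error term may exceed $\Delta$, although it is always of lower order than $a^m$. The exact conjecture of [14] and the exact proximity bound $\Delta-1$ are therefore not settled here.

REFERENCES

1. ALIEV, I., AVERKOV, G., JONES, W., AND OERTEL, T. Optimal proximity bound and product function estimates in integer linear programming. arXiv:2606.13579, 2026.
2. BANASZCZYK, W. New bounds in some transference theorems in the geometry of numbers. *Math. Ann. 296* (1993), 625–635.
3. BOROSH, I., AND TREYBIG, L.B. Bounds on positive integral solutions of linear Diophantine equations. *Proc. Amer. Math. Soc. 55* (1976), 299–304.
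4. CASSELS, J.W.S. *An Introduction to the Geometry of Numbers.* Springer, Berlin, 1959.
5. CELAYA, M., KUHLMANN, S., PAAT, J., AND WEISMANTEL, R. Proximity and flatness bounds for linear integer optimization. arXiv:2211.14941, 2022.
6. CHEN, L., HU, T., MAO, Y., AND ZHANG, G. Dense subset sum in multi-dimension. arXiv:2607.10343, 2026.
7. CONLON, D., FOX, J., AND PHAM, H.T. Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416, 2023.
8. COOK, W., GERARDS, A.M.H., SCHRIJVER, A., AND TARDOS, É. Sensitivity theorems in integer linear programming. *Math. Programming 34* (1986), 251–264.
9. EISENBRAND, F., AND WEISMANTEL, R. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms 16* (2020), Article 5.
10. VON ZUR GATHEN, J., AND SIEVEKING, M. A bound on solutions of linear integer equalities and inequalities. *Proc. Amer. Math. Soc. 72* (1978), 155–158.
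11. GOMORY, R.E. On the relation between integer and noninteger solutions to linear programs. *Proc. Nat. Acad. Sci. USA 53* (1965), 260–265.
12. GRINBERG, V.S., AND SEVAST'YANOV, S.V. Value of the Steinitz constant. *Funct. Anal. Appl. 14* (1980), 125–126.
13. HALÁSZ, G. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar. 8* (1977), 197–211.
14. HENK, M., KUHLMANN, S., AND WEISMANTEL, R. On lattice width of lattice-free polyhedra and height of Hilbert bases. arXiv:2110.02893, 2021.
15. KUHLMANN, S., OERTEL, T., AND WENGIEL, N. Davenport constants of high-dimensional integer sets. arXiv:2611.14140, 2026.
16. KUHLMANN, S., AND XU, L. Sharp proximity bounds for integer programs with few rows. arXiv:2611.14052, 2026.
17. LAMBERT, J.-L. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *C. R. Acad. Sci. Paris Sér. I 305* (1987), 39–40.
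18. LEE, J., PAAT, J., STALLKNECHT, I., AND XU, L. Improving proximity bounds using sparsity. arXiv:2001.04659, 2020.
19. PAPADIMITRIOU, C.H. On the complexity of integer programming. *J. ACM 28* (1981), 765–768.
20. PLAGNE, A., AND TRINGALI, S. The Davenport constant of a box. arXiv:1405.4363, 2014.
21. SISSOKHO, P. Geometry of the minimal solutions of a linear Diophantine equation. *SIAM J. Discrete Math. 35* (2021).
22. VESELOV, S.I. Bounds for solution of linear Diophantine equations. arXiv:0806.4966, 2008.
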